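\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Noise in the Objective Function Prevents Premature Convergence of Discrete Consensus-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consensus-based optimization (CBO) with finitely many particles can collapse to a point that is not a global minimizer. For noisy objective functions, the available finite-particle guarantees need small noise and a particle close to the minimizer. We show that the noise can instead be what makes the method global. For a general oracle we determine, to leading order, the diffusion strength above which noise destroys consensus. We then take additive Gaussian noise of any fixed variance, the best observed particle as consensus point, and drift and diffusion parameters in a window that is asymptotically $\gamma<\xi^2<2\gamma$. For a class of non-convex functions we prove that the method with a fixed large number $N$ of particles is ergodic. From every initial configuration with distinct coordinates, the mean squared distance from the global minimizer is at most $(\log N)^{-1/2+\epsilon}$ with high probability at each sufficiently large iteration. The exponent $1/2$ is optimal. With exact function values the same method can be trapped.
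\end{abstract}

\section{Introduction}
We study the problem
\[
x^*=\argmin_{x\in\R^d}f(x),
\]
where $f$ is smooth and non-convex, and only noisy estimates of its values are available.

Consensus-based optimization \cite{PTTM,CCTT} moves $N$ particles towards an average of their positions, weighted by $e^{-\alpha f}$. Each particle also receives a random perturbation proportional to its distance from that average. We use the component-wise perturbation of \cite{CJLZ}, with drift parameter $\gamma$ and diffusion parameter $\xi$. Global convergence in mean-field law is proved in \cite{FKR}, and finite-horizon error bounds for the discrete algorithm are given in \cite{FKR,BRV}. The particle system is analysed directly in \cite{HJK,KHJK}, and in \cite{BHW} for $\alpha=\infty$, where the consensus point is the best particle.

The perturbation vanishes as the particles come together, so a finite swarm may stop before it has found $x^*$. This is called premature convergence. The long-time results of \cite{BDP,FHKM} avoid it by changing the method: the perturbation is given a fixed variance.

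Bellavia and Malaspina \cite{BM} analysed the discrete method with a noisy oracle. They prove almost sure consensus when $1-\gamma+8\xi(\log(\sqrt2N))^{1/2}<1$. They also bound the number of iterations needed to reach a given mean squared error. This bound requires the noise to be small in terms of $\alpha$, $N$ and the tolerance. It also assumes that, at a certain iteration, some particle is close to $x^*$ with high probability. The recent decentralized extension \cite{BFMR} keeps a hitting assumption, which is verified there for a simplified dynamics. In both papers noise is an error to be bounded, and it does not enter the condition for consensus. Yet the experiments in \cite{BM} tolerate large additive noise, and they show that, for some parameters, subsampling delays consensus considerably.

In this paper we show that noise changes the dynamics qualitatively. When the particles are close together, their weights are decided by the noise. The consensus point then jumps among the particles, and these jumps feed the diffusion. We prove two results.
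\begin{enumerate}[1.]
\item \emph{A threshold for consensus} (Theorem \ref{thm:threshold}). Let $Y(x)$ be the expected sum of the squared weights when all the particles are at $x$, and let
\[
\kappa(x)=(1-\gamma)^2+(1+Y(x))\xi^2 .
\]
If $\kappa(x)<1$, a swarm started close to $x$ is trapped there, whether or not $x$ is a minimizer. If $\kappa(x)$ exceeds $1$ by more than a lower-order term, consensus at $x$ has probability zero. Exact values and finite $\alpha$ give $Y=1/N$, while noisy values and $\alpha=\infty$ give $Y=1$.
\item \emph{Global convergence at every noise level} (Theorem \ref{thm:main}). Let $\alpha=\infty$, let the noise be additive and Gaussian, and let the parameters lie between the thresholds for $Y=1$ and $Y=0$. For fixed large $N$ the swarm converges in law to a unique stationary distribution, which is concentrated near $x^*$ at the squared distance $(\log N)^{-1/2+o(1)}$. The initial particles may all lie in an arbitrarily small ball around a wrong local minimizer. If $f$ is symmetric about $x^*$, as the Rastrigin function is, the running median of the swarm mean converges to $x^*$ exactly.
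\end{enumerate}
The second result is the main one. It needs no hitting assumption, no small noise, no resampling and no added diffusion. To our knowledge, it is the first long-time global guarantee for a finite CBO swarm with noisy values.

Some ingredients have precedents. Evaluation noise has been used as a temperature in simulated annealing \cite{BMS}. A diffusion driven by the weighted covariance is built into consensus-based sampling \cite{CHSV}; here a similar term is produced by the noise. Keeping a process away from an invariant set through a positive Lyapunov exponent is the principle of stochastic persistence \cite{Ben}. We also use the matrix form of the iteration from \cite{KHJK,BM}, and the observation from \cite{BHW} that the best particle does not move.

Section \ref{sec:method} describes the method and Section \ref{sec:analysis} contains the analysis. Section \ref{sec:num} compares the threshold with the experiments of \cite{BM}, and Section \ref{sec:concl} concludes. Two technical lemmas are proved in the Appendix.

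{\it Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the component-wise product, $\one$ for the vector of ones and $e_i$ for the canonical basis vectors. We set $t^+=\max\{t,0\}$ and $\log^+t=(\log t)^+$. For $y\in\R^N$, $\diam y$ and $\gap y$ are the largest and the smallest of the numbers $|y_i-y_l|$, $i\ne l$. The positive constants $C,c$ may change from line to line. They do not depend on the initial configuration, and they depend on $N$ only when written $C_N$.

\section{The CBO method with a noisy oracle}\label{sec:method}
Let $N\ge2$ and $\gamma,\xi\in(0,1/2]$. The configuration at iteration $k$ is $X_k=(x_k^1,\dots,x_k^N)$, and $\hat f_k^i$ is the value returned by the oracle at $x_k^i$. The method of \cite{BM} can be written as
\begin{equation}\label{cbo}
x_{k+1}^i=\hat x_k+A_k^i\odot(x_k^i-\hat x_k),\qquad
\hat x_k=\sum_{i=1}^Nw_k^ix_k^i,\qquad
w_k^i=\frac{e^{-\alpha\hat f_k^i}}{\sum_le^{-\alpha\hat f_k^l}}.
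\end{equation}
The \emph{multipliers} $A_{k,s}^i$, $s=1,\dots,d$, are independent $\mathcal N(1-\gamma,\xi^2)$ variables. Their second moment is
\[
\rho=(1-\gamma)^2+\xi^2.
\]
For $\alpha=\infty$ we set $\hat x_k=x_k^{J_k}$, where $J_k=\argmin_i\hat f_k^i$ is the \emph{leader}. In this case $x_{k+1}^{J_k}=\hat x_k$.

Let $\cF_k$ be generated by $X_0$ and all the randomness of the iterations before $k$. Let $\cG_k$ contain in addition the values $\hat f_k^i$. The multipliers $A_k^i$ are independent of $\cG_k$. With $z_k^i=x_k^i-\hat x_k$, $\Delta_k=\hat x_k-\hat x_{k-1}$ and $\Delta_0=0$, we have
\begin{equation}\label{zrec}
z_{k+1}^i=A_k^i\odot z_k^i-\Delta_{k+1}.
\end{equation}

For a fixed coordinate $s$, the vector $y_k=(x_{k,s}^1,\dots,x_{k,s}^N)^\top$ satisfies $y_{k+1}=M_ky_k$. Here $M_k$ has the form
\[
M=\diag(A)(I-\one w^\top)+\one w^\top,
\]
where $A\in\R^N$ collects the multipliers of that coordinate. We have $M\one=\one$ and
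\begin{equation}\label{dual}
M^\top v=A\odot v-(A^\top v)\,w\ \perp\ \one\qquad\text{for }v\perp\one .
\end{equation}
Finally, $\gap X$ denotes the smallest gap over the $d$ coordinates, and $\cX=\{X:\gap X>0\}$. Independent samples from an absolutely continuous law lie in $\cX$ almost surely.

\section{Convergence Analysis}\label{sec:analysis}
The threshold for consensus uses only the first of the following assumptions. The global result uses the other four.

\medskip
\noindent\textbf{Assumption A1.} Given $\cF_k$, the values $\hat f_k^i$ are independent with laws $\nu_{x_k^i}$, and $x\mapsto\nu_x$ is weakly continuous. If $\alpha=\infty$, the laws $\nu_x$ have no atoms.

\noindent\textbf{Assumption A2.} The function $f$ is of class $C^2$, $\|\nabla^2f\|\le M_H$, and $f$ is the sum of a strongly convex function and a bounded function.

\noindent\textbf{Assumption A3.} The global minimizer $x^*$ is unique and $\nabla^2f(x^*)$ is positive definite. We set $f_*=f(x^*)$.

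\noindent\textbf{Assumption A4.} We have $\alpha=\infty$ and $\hat f_k^i=f(x_k^i)+\sigma\omega_k^i$, where $\sigma>0$ and the $\omega_k^i$ are independent standard normal variables.

\noindent\textbf{Assumption A5.} We have $\rho<1$ and $\log(\rho+\xi^2)>\Gamma(1)\xi^{5/2}$, where $\Gamma(1)$ is the absolute constant of Lemma \ref{lem:dual}.

\begin{remark}
Assumption A1 allows biased and heavy-tailed oracles. It covers the mixed Gaussian noise of \cite{BM} and, for finite $\alpha$, subsampling. Assumptions A2 and A3 hold for the Rastrigin function and its rotations. Assumption A5 holds if $\xi^2=t\gamma$, with $t\in(1,2)$ fixed and $\gamma$ small. It does not involve $N$, $d$, $f$ or $\sigma$.
\end{remark}

Assumptions A2 and A3 give, for some $\mu>0$,
\begin{equation}\label{growth}
f\Big(\frac{x+x'}2\Big)\le\frac{f(x)+f(x')}2-\mu\|x-x'\|^2+C,\qquad \|x-x^*\|^2\le C(f(x)-f_*).
\end{equation}
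Moreover $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$. Indeed, $f(x-x/\|x\|)-f(x)$ tends to $-\infty$ by A2, and it is at least $-\|\nabla f(x)\|-M_H/2$.

\subsection{Distances between particles}
Let $\theta\in(0,1/2]$. A normal variable with second moment $1$ has density bounded by an absolute constant on $[-1/4,1/4]$. Hence every normal variable $Z$ satisfies
\begin{equation}\label{neg}
\E|Z|^{-\theta}\le C(\E Z^2)^{-\theta/2}.
\end{equation}
In particular $\E|Az-u|^{-\theta}\le C|u|^{-\theta}$ for a multiplier $A$ and all $z,u\in\R$. Also, for $i\ne l$,
\begin{equation}\label{pair}
\E\big[|x_{k+1,s}^i-x_{k+1,s}^l|^{-\theta}\mid\cG_k\big]\le C\big(|z_{k,s}^i|+|z_{k,s}^l|\big)^{-\theta}\le C|x_{k,s}^i-x_{k,s}^l|^{-\theta}.
\end{equation}
Thus entries that differ keep differing almost surely, and $\cX$ is invariant.

To show that distances grow, we follow the transposed iteration \eqref{dual}. For $Y_0\in(0,1]$ and $v\ne0$ define
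\[
\Phi(v)=\log\|v\|-\frac2{Y_0}\sum_i\frac{|v_i|^p}{\|v\|^p},\qquad p=2+\frac{Y_0}2 .
\]
Note that $|\Phi(v)-\log\|v\||\le2/Y_0$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:dual}
Let $v\perp\one$, $v\neq0$. Let $w$ be a random probability vector independent of $A$, and let $v'=M^\top v$. There is a constant $\Gamma(Y_0)$, depending only on $Y_0$, such that the following hold.
\begin{enumerate}[i)]
\item For $\theta\in(0,1/2]$, $\E e^{-\theta\Phi(v')}\le\Gamma(Y_0)e^{-\theta\Phi(v)}$.
\item Suppose that $Y=\E\|w\|^2\ge Y_0$, that $\E\sum_iw_iv_i^2\le\chi\|v\|^2$, and that
\[
\log(\rho+Y\xi^2)>\Gamma(Y_0)\,\xi^2(\xi^2+\chi)^{Y_0/4}.
\]
Then $\E e^{-\theta\Phi(v')}\le e^{-\theta\lambda}e^{-\theta\Phi(v)}$, where $\theta\in(0,1/2]$ and $\lambda>0$ depend only on $\gamma,\xi,Y_0,Y,\chi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:leaders}
Let A5 hold, and let $\theta,\lambda$ be given by Lemma \ref{lem:dual} with $Y_0=Y=1$ and $\chi=0$. Let $m\ge2$, and let $J_0,\dots,J_{m-1}$ be distinct deterministic indices. If $y_{k+1}=M_ky_k$ with $w_k=e_{J_k}$, then for $i\ne l$
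\[
\E|y_{m,i}-y_{m,l}|^{-\theta}\le Ce^{-\theta\lambda m}|y_{0,J_1}-y_{0,J_0}|^{-\theta}.
\]
\end{lemma}
\begin{proof}
Let $v=M_2^\top\cdots M_{m-1}^\top(e_i-e_l)$. By \eqref{dual}, the matrix $M_k^\top$ is applied to a vector supported on $\{i,l,J_{k+1},\dots,J_{m-1}\}$. So $\chi=0$, except in the at most two steps with $J_k\in\{i,l\}$. Lemma \ref{lem:dual} gives $\E\|v\|^{-\theta}\le Ce^{-\theta\lambda m}$.

Let $v'=M_1^\top v$. Given $v$, the entry $v'_{J_1}=-\sum_{r\ne J_1}A_1^rv_r$ is normal. Its second moment is $(1-\gamma)^2v_{J_1}^2+\xi^2(\|v\|^2-v_{J_1}^2)\ge c\|v\|^2$. Given $v'$, the difference
\[
y_{m,i}-y_{m,l}=\sum_rv'_rA_0^r(y_{0,r}-y_{0,J_0})
\]
is normal with variance at least $\xi^2(v'_{J_1})^2(y_{0,J_1}-y_{0,J_0})^2$. Two applications of \eqref{neg} conclude the proof.
\end{proof}

\subsection{The threshold for consensus}
Under A1 the law of $w_k$ given $X_k$ depends weakly continuously on $X_k$. When all the particles are at $\bar x$ this law is exchangeable, and we define $Y(\bar x)=\E\|w\|^2\in[1/N,1]$.

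\begin{theorem}\label{thm:threshold}
Let A1 hold, let $\bar x\in\R^d$ and let $\kappa=\rho+Y(\bar x)\xi^2$.
\begin{enumerate}[i)]
\item Suppose that $\kappa<1$. For all $r,\delta>0$ there is $r'>0$ with the following property. If the particles start within distance $r'$ of $\bar x$, then with probability at least $1-\delta$ they converge to a common limit within distance $r$ of $\bar x$.
\item Suppose that $Y(\bar x)\ge Y_0$ and $\log\kappa>\Gamma(Y_0)\xi^2(\xi^2+1/N)^{Y_0/4}$. There is a ball $\mathcal B$ centered at $\bar x$ such that, unless all the particles start at the same point, almost surely $X_k\notin\mathcal B^N$ for infinitely many $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
$i)$ Let $\bar x_k$ be the mean of the particles and $S_k=\frac1N\sum_i\|x_k^i-\bar x_k\|^2$. By \eqref{cbo},
\[
\E[S_{k+1}\mid\cG_k]\le\rho S_k+\xi^2\|\hat x_k-\bar x_k\|^2 .
\]
When all the particles are at $\bar x$, the matrix $\E[ww^\top]$ acts on $\one^\perp$ as multiplication by $\frac YN-\frac{1-Y}{N(N-1)}\le\frac YN$. By continuity there are $\kappa'<1$ and a ball $\mathcal B$ around $\bar x$, of radius at most $r$, such that $\E[S_{k+1}\mid\cF_k]\le\kappa'S_k$ when $X_k\in\mathcal B^N$. If $T$ is the exit time from $\mathcal B^N$, then $\E[S_k;T>k]\le\kappa'^kS_0$. Hence
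\[
\E\sum_{k<T}\Big(\sqrt{S_k}+\max_i\|x_{k+1}^i-x_k^i\|\Big)\le C_N\sqrt{S_0}.
\]
For small $r'$, this sum is less than half the radius of $\mathcal B$ with probability at least $1-\delta$. In that case $T=\infty$ and the particles have a common limit.

$ii)$ Let $\Pi_n=M_{n-1}\cdots M_0$, where the weights are i.i.d.\ with the law they have at $\bar x$. Take $\theta,\lambda$ from Lemma \ref{lem:dual} with $\chi=1/N$. Let $\mathcal S=\{y\perp\one:\diam y=1\}$. We claim that
\begin{equation}\label{blind}
\lim_{n\to\infty}\ \inf_{y\in\mathcal S}\Prob\big(\diam(\Pi_ny)>e^{\lambda n/2}\big)=1 .
\end{equation}

First suppose that $\gap y\ge\varepsilon$, and let $v=M_1^\top\cdots M_{n-1}^\top(e_1-e_2)$. All the entries of $y$ but one are at distance at least $\varepsilon/2$ from $w_0^\top y$. Also $\sum_{i\ne l}v_i^2\ge\|v\|^2/N$ for every $l$, since $v\perp\one$. So, given $v$ and $w_0$, the variable $v^\top M_0y$ is normal with variance at least $\xi^2\varepsilon^2\|v\|^2/(4N)$. By \eqref{neg} and Lemma \ref{lem:dual},
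\begin{equation}\label{gapgrowth}
\E[\diam(\Pi_ny)^{-\theta}]\le C_N\varepsilon^{-\theta}e^{-\theta\lambda n}.
\end{equation}

Now let $y\in\mathcal S$ and $y_k=\Pi_ky$. A tie between two entries survives step $k$ only if their value is $w_k^\top y_k$, and then this value does not change. Some entry $r$ of $y_k$ differs from $w_k^\top y_k$. The weight $w_{k+1}^r$ is positive with probability at least $1/N$, and then $w_{k+1}^\top y_{k+1}\ne w_k^\top y_k$ almost surely. Hence $\Prob(\gap y_m=0)\le(1-1/N)^{m-1}$. Given $\delta>0$, fix $m$ such that this is less than $\delta$. The sets $\{y:\Prob(\gap(\Pi_my)>\varepsilon)>1-\delta\}$ are open, increase as $\varepsilon\downarrow0$, and cover the compact set $\mathcal S$. So one of them contains $\mathcal S$. Together with \eqref{gapgrowth}, this proves \eqref{blind}.

We return to the method, and fix a coordinate in which $X_0$ is not constant. As $X_0\to(\bar x,\dots,\bar x)$, so do $X_1,\dots,X_n$ in probability. By A1, the product of the first $n$ matrices then converges in law to $\Pi_n$. By \eqref{blind} and compactness of $\mathcal S$, for each $\delta>0$ there are $n$ and a ball $\mathcal B$ such that
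\[
Z_k=\min\{\log(\diam y_{k+n}/\diam y_k),\lambda n/2\}
\]
equals $\lambda n/2$ with conditional probability at least $1-\delta$ when $X_k\in\mathcal B^N$. By \eqref{pair}, $\E[e^{-Z_k/2}\mid\cF_k]\le C^n$, so $\E[Z_k^2\mid\cF_k]\le Cn^2$. For small $\delta$, the Cauchy--Schwarz inequality gives $\E[Z_k\mid\cF_k]\ge\lambda n/4$ when $X_k\in\mathcal B^N$. If $X_k\in\mathcal B^N$ for all large $k$, the strong law for martingales yields $\sum_jZ_{jn}=+\infty$. Then $\diam y_{jn}\to\infty$, a contradiction.
\end{proof}

\begin{remark}
For small $\gamma$, large $N$ and $Y$ bounded away from zero, the two parts meet at $\xi^2=2\gamma/(1+Y)$ to leading order. The consensus condition of \cite{BM} implies $\kappa<1$, so in that regime every point is a trap. For additive Gaussian noise the weights are the Gibbs weights of the random energy model \cite{Der,Tal}. If $N\to\infty$ with $\alpha\sigma/\sqrt{2\log N}=b$ fixed, then $Y\to(1-1/b)^+$.
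\end{remark}

\subsection{Time averages with noisy leaders}
Theorem \ref{thm:threshold} is local. It says nothing about where the swarm goes, and it does not exclude a collapse in some of the coordinates. For the rest of Section \ref{sec:analysis} we assume A2--A5 and take $\theta,\lambda$ from Lemma \ref{lem:leaders}. We fix $\epsilon\in(0,1/2)$ and a deterministic $X_0\in\cX$, take $N$ large, and set
\begin{gather}
L=\log N,\qquad K=\lfloor L^{\epsilon/7}\rfloor,\nonumber\\
n_0=\Big\lceil L\Big(1+\max_i\|x_0^i-x^*\|^2+\log^+\frac1{\gap X_0}\Big)\Big\rceil.\label{n0}
\end{gather}
Thus $\log L=o(\sqrt K)$ and $K^7\le\sqrt L$. The following lemma, proved in the Appendix, says that the choice of the leader acts like an inverse temperature of order $\sqrt L$.

\begin{lemma}\label{lem:select}
Let $a_1,\dots,a_N\in\R$ and $J=\argmin_i(a_i+\sigma\omega_i)$, with $\omega_i$ independent standard normal variables.
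\begin{enumerate}[i)]
\item If $a_i\le a$ for at least $qN$ indices, with $q\ge N^{-1/2}$, then for all $i$ and all $u\ge0$
\[
\Prob(J=i)\le\frac{2L}{qN}e^{C\sqrt L(a-a_i)^+},\qquad \Prob(a_J\ge a+u)\le\frac Lqe^{-c\sqrt Lu}+\frac1N.
\]
\item The two smallest values $a_i+\sigma\omega_i$ differ by at most $t$ with probability at most $C\sqrt L\,t+1/N$.
\end{enumerate}
\end{lemma}

For nonnegative random variables $Z_k$ we define
\[
\av{Z_k}=\sup_{n\ge n_0}\frac1n\sum_{k=0}^{n-1}\E Z_k,
\]
and we identify events with their indicators. This average is subadditive, and it satisfies the Markov, Jensen and Cauchy--Schwarz inequalities. Moreover $\av{Z_{k+j}}\le2\av{Z_k}$ for $|j|\le n_0$, where terms of negative index are zero.

We say that a statement $E_k$ holds \emph{typically} if $\av{E_k^c}\to0$ as $N\to\infty$, uniformly in $X_0\in\cX$. This property is preserved by finite intersections and by shifts of $o(L)$ iterations. If $\av{Z_k}\le a$, then a sum of $m\le L$ consecutive terms $Z_j$ around $k$ is typically at most $b$, provided that $ma=o(b)$.

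We will use the quantities
\begin{gather*}
f_k=f(\hat x_k),\qquad D_k^2=\frac1N\sum_i\|z_k^i\|^2,\qquad b_{k,s}=\frac1N\sum_i|z_{k,s}^i|,\\
G_{k,s}=1+|\partial_sf(\hat x_k)|,\qquad U_k=\log^+(Np_k^{J_k}),\qquad p_k^i=\Prob(J_k=i\mid\cF_k).
\end{gather*}
The variable $U_k\le L$ measures how far the choice of the leader is from uniform. If $Z^1,\dots,Z^N\ge0$ are $\cF_k$-measurable, then by definition
\begin{equation}\label{transfer}
\E[Z^{J_k};\,U_k\le u\mid\cF_k]\le\frac{e^u}N\sum_iZ^i\qquad(u\ge0).
\end{equation}
Let $B_k$ be the event that at least $L^{-4d}N$ particles satisfy $f(x_{k+1}^i)\le f_k+1/L$.

\begin{lemma}\label{lem:avg}
For every coordinate $s$,
\begin{enumerate}[i)]
\item $\av{\|\Delta_k\|^2+D_k^2+G_{k,s}b_{k,s}}\le C\sqrt L$;
\item $\av{B_k^c}\le CL^{-3}$;
\item $\av{|f_{k+1}-f_k|}\le C(\log L)/\sqrt L$ and $\av{U_k}\le C\log L$.
\end{enumerate}
\end{lemma}
\begin{proof}
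$i)$ Let $g_k=f_k-\min_if(x_{k+1}^i)$. The leader does not move, so $g_k\ge0$. Moreover
\begin{equation}\label{gain}
f_k-f_{k+1}\le g_k\le f_k-f_{k+1}+2\sigma\max_i|\omega_{k+1}^i| .
\end{equation}
Summing over $k$ and using $f_0-f_*\le Cn_0/L$, we get $\av{g_k}\le C\sqrt L$.

Let $k\ge1$ and $x'=(\hat x_k+\hat x_{k-1})/2$. The previous leader is at $\hat x_{k-1}$, and it moves to $x'-(A-\frac12\one)\odot\Delta_k$, where $A$ is its vector of multipliers. With conditional probability at least $c$, every $s$ satisfies
\[
M_H(A_s-\tfrac12)^2\le\mu,\qquad (A_s-\tfrac12)\Delta_{k,s}\,\partial_sf(x')\ge0 .
\]
On this event, Taylor's formula, \eqref{growth} and \eqref{gain} give $g_k\ge\frac\mu2\|\Delta_k\|^2-C-g_{k-1}$. Hence $\E\|\Delta_k\|^2\le C(1+\E g_k+\E g_{k-1})$, which gives the bound on $\Delta_k$.

By \eqref{zrec}, $\E D_{k+1}^2\le\frac{1+\rho}2\E D_k^2+C\E\|\Delta_{k+1}\|^2$. Since $\rho<1$, this gives the bound on $D_k$.

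Finally, fix $i$. With conditional probability at least $c$, every $s$ satisfies $1\le|A_{k,s}^i|\le2$ and $A_{k,s}^iz_{k,s}^i\partial_sf(\hat x_k)\le0$. Then
\[
g_k\ge\sum_s|\partial_sf(\hat x_k)||z_{k,s}^i|-2M_H\|z_k^i\|^2 .
\]
Averaging over $i$ gives $\E[G_{k,s}b_{k,s}]\le C(1+\E g_k+\E D_k^2)$.

$ii)$ By $i)$, $\av{D_k>L^2}\le CL^{-3}$. If $D_k\le L^2$, at least half of the particles have $\|z_k^i\|\le2L^2$. Each of them, independently and with probability at least $cL^{-3d}$, satisfies $|A_{k,s}^i|\le L^{-3}$ and $A_{k,s}^iz_{k,s}^i\partial_sf(\hat x_k)\le0$ for every $s$. Then $f(x_{k+1}^i)\le f_k+2M_HL^{-2}$. Chernoff's bound concludes.

$iii)$ By $ii)$ and Lemma \ref{lem:select}, $\av{f_{k+1}-f_k>C(\log L)/\sqrt L}\le CL^{-3}$. By \eqref{gain}, $\E[((f_{k+1}-f_k)^+)^2]\le CL$. Hence $\av{(f_{k+1}-f_k)^+}\le C(\log L)/\sqrt L$. The negative parts satisfy the same bound, since their sum exceeds that of the positive parts by at most $f_0-f_*$. On $B_k$, Lemma \ref{lem:select} gives $U_{k+1}\le C\log L+C\sqrt L|f_{k+1}-f_k|$, and $U_{k+1}\le L$ always.
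\end{proof}

\subsection{No coordinate collapses}
We measure the collapse of coordinate $s$ by
\[
\Psi_{k,s}=\frac1{N^2}\sum_{i\ne l}|x_{k,s}^i-x_{k,s}^l|^{-\theta},\qquad h_{k,s}=\frac1\theta\log\Psi_{k,s}-\log G_{k,s}.
\]
A large value of $h_{k,s}$ means that the spread in this coordinate is small compared with $1/G_{k,s}$. By \eqref{pair}, for $m\ge1$,
\begin{equation}\label{psi}
\E[\Psi_{k+m,s}\mid\cF_k]\le C^m\Psi_{k,s},\qquad
\E[\Psi_{k+m,s}\mid\cG_k]\le\frac{C^m}N\sum_{i\ne J_k}|z_{k,s}^i|^{-\theta}.
\end{equation}
In particular $\log^+(\Psi_{k+m,s}/\Psi_{k,s})$ has second moment at most $Cm^2$.

The next lemma is the core of the analysis. A collapsed coordinate has no influence on the choice of the leader. Lemma \ref{lem:leaders} then makes it expand, whatever the other coordinates are doing.

\begin{lemma}\label{lem:nocollapse}
For every $s$, typically $h_{k,s}\le2K^5$.
\end{lemma}
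\begin{proof}
We omit $s$ from $\Psi,h,G,b$. Steps 1--4 show that, typically,
\begin{equation}\label{drift}
h_{k+K}>K^5\quad\Longrightarrow\quad h_{k+K}\le h_k-\lambda K/3 .
\end{equation}

\emph{Step 1: typical bounds.} Let $k_0=k-K^3\ge0$ and $I=\{k_0,\dots,k+K\}$. By Lemma \ref{lem:avg}, the following hold typically:
\begin{enumerate}[(a)]
\item $\sum_{j\in I}(\|\Delta_j\|+D_j+G_jb_j)\le L$, and hence $G_j\le(1+M_HL)G_{j'}$ for $j,j'\in I$;
\item $U_j\le K^4$ for $j\in I$, $U_j\le K^2$ for $k\le j\le k+K$, and $U_k,U_{k+1}\le\sqrt K$;
\item $\sum_{j=k}^{k+K}|f_{j+1}-f_j|\le K^2/\sqrt L$, and $B_j$ holds for $k\le j\le k+K$.
\end{enumerate}

\emph{Step 2: if $h_{k+K}$ is large, the coordinate has been narrow.} For $k_0<j<k+K$ let
\[
Z^l=|x_{j,s}^l-\hat x_{j-1,s}|^\theta\,\frac1N\sum_{i\ne l}|x_{j,s}^i-x_{j,s}^l|^{-\theta}.
\]
Conditioning on $\cG_{j-1}$ and $A_{j-1,s}^l$, and using $\E|Az-u|^{-\theta}\le C|u|^{-\theta}$, we get $\E Z^l\le C$. By \eqref{psi} and \eqref{transfer},
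\[
\E\big[\Psi_{k+K}|\Delta_{j,s}|^\theta;\,U_j\le K^4\big]\le C^{K^3}e^{K^4}.
\]
So typically $\Psi_{k+K}|\Delta_{j,s}|^\theta\le e^{2K^4}$ for all these $j$. If $h_{k+K}>K^5$, this and (a) give $G_k|\Delta_{j,s}|\le e^{-K^4}$ for $k_0<j<k+K$.

Iterating \eqref{zrec}, we have for $k\le j<k+K$
\[
b_j\le\frac1N\sum_i|z_{k_0,s}^i|\prod_{l=k_0}^{j-1}|A_{l,s}^i|
+\max_{k_0<m\le j}|\Delta_{m,s}|\cdot\frac1N\sum_i\sum_{m=k_0+1}^j\prod_{l=m}^{j-1}|A_{l,s}^i| .
\]
Since $\E|A|\le\sqrt\rho$, the first term has conditional mean at most $\rho^{K^3/2}b_{k_0}$, and the last factor has mean at most $C$. So typically they are at most $\rho^{K^3/4}b_{k_0}$ and $e^K$, respectively, for all these $j$. Using (a), we conclude that typically $h_{k+K}>K^5$ implies
\begin{equation}\label{narrow}
\frac{G_k}N\sum_i|x_{j,s}^i-\hat x_{k,s}|\le e^{-cK^3},\qquad k\le j<k+K.
\end{equation}

\emph{Step 3: the leaders do not depend on the coordinate.} Let $x^\circ$ be the point $x$ with its $s$-th entry replaced by $\hat x_{k,s}$. Define
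\[
\beta=f_k-K^2/\sqrt L,\qquad \bar f(x)=\max\{f(x),\beta\},\qquad \tilde f(x)=\bar f(x^\circ).
\]
For $k<j<k+K$, let $\bar J_j$ and $J_j'$ minimize $\bar f(x_j^i)+\sigma\omega_j^i$ and $\tilde f(x_j^i)+\sigma\omega_j^i$, respectively. Under (c) we have $f_j\ge\beta$, and so $\bar J_j=J_j$.

Let $E_j\in\cF_j$ be the event on which $B_{j-1}$ holds, \eqref{narrow} holds at $j$, and
\[
f_{j-1}\le f_k+K^2/\sqrt L,\qquad \frac1N\sum_i\|x_j^i-\hat x_k\|\le L .
\]
For every $x$ we have $|\bar f(x)-\tilde f(x)|\le G_k|x_s-\hat x_{k,s}|(1+M_H\|x-\hat x_k\|)$. By Markov's inequality there is $\varepsilon=e^{-cK^3}$ such that, on $E_j$, $|\bar f(x_j^i)-\tilde f(x_j^i)|\le\varepsilon$ for all but $\varepsilon N$ exceptional indices.

Both lists of values are bounded below by $\beta$. On $E_j$, both have at least $L^{-4d}N/2$ entries below $\beta+3K^2/\sqrt L$. By Lemma \ref{lem:select} $i)$, each index is chosen by either rule with probability at most $e^{CK^2}/N$. If $\bar J_j\ne J_j'$ and neither is exceptional, the two smallest values $\bar f(x_j^i)+\sigma\omega_j^i$ differ by at most $2\varepsilon$. Therefore, on $E_j$,
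\[
\Prob(\bar J_j\ne J_j'\mid\cF_j)\le2\varepsilon e^{CK^2}+C\sqrt L\,\varepsilon+1/N=o(1/K).
\]

Let $\tilde X$ be the process that agrees with $X$ up to $X_{k+1}$ and uses the same multipliers and noise, but chooses its later leaders $\tilde J_j$ using $\tilde f$. By induction, the two processes agree as long as $J_j'=J_j$. Hence, typically, $h_{k+K}>K^5$ implies that $\tilde J_j=J_j$ for $k<j<k+K$ and that $\tilde X_{k+K}=X_{k+K}$.

\emph{Step 4: expansion.} Let $\mathcal H$ be generated by $\cG_k$, all the variables $\omega$, and the multipliers of the other coordinates. The indices $\tilde J_j$ are $\mathcal H$-measurable. The multipliers of coordinate $s$ from iteration $k$ on are independent of $\mathcal H$. On the event that $J_k,\tilde J_{k+1},\dots,\tilde J_{k+K-1}$ are distinct, Lemma \ref{lem:leaders} gives
\[
\E[\tilde\Psi_{k+K}\mid\mathcal H]\le Ce^{-\theta\lambda K}|z_{k,s}^{\tilde J_{k+1}}|^{-\theta}.
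\]
By \eqref{transfer}, the probability that (b) holds and two of $J_k,\dots,J_{k+K-1}$ coincide is at most $K^2e^{K^2}/N$. Applying \eqref{transfer} twice, we also get
\[
\E\big[|z_{k,s}^{J_{k+1}}|^{-\theta};\ J_{k+1}\ne J_k,\ \max\{U_k,U_{k+1}\}\le\sqrt K\mid\cF_k\big]\le e^{2\sqrt K}\Psi_k .
\]
By Markov's inequality and Step 3, typically $h_{k+K}>K^5$ implies $\Psi_{k+K}\le e^{-\theta\lambda K/2+3\sqrt K}\Psi_k$. Together with (a), this proves \eqref{drift}.

\emph{Step 5: averaging.} We have $|\log G_{k+K}-\log G_k|\le\log(e+M_H\sum_{j=k+1}^{k+K}\|\Delta_j\|)$, and $t\mapsto\log^2(e+t)$ is concave for $t\ge0$. So Lemma \ref{lem:avg} and \eqref{psi} give $\av{((h_{k+K}-h_k)^+)^2}\le CK^2$.

Let $T_k$ be the event that \eqref{drift} holds, and let $H_k=(h_k-K^5)^+$. On $T_k$ we have $H_{k+K}\le(H_k-\lambda K/3)^+$. Summing the expected increments $H_{k+K}-H_k$ over $k<n$, with $n\ge n_0$, we obtain
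\[
\frac{\lambda K}{3n}\sum_{k<n}\Prob\big(T_k,\ H_k\ge\lambda K/3\big)\le\frac1n\sum_{k<K}\E H_k+CK\av{T_k^c}^{1/2}.
\]
For $k<K$, \eqref{psi} gives $\E H_k\le C(K+\log^+(1/\gap X_0))$. By \eqref{n0} the right-hand side is $o(K)$. Thus typically $H_k<\lambda K/3\le K^5$.
\end{proof}

\subsection{Global convergence}
A swarm that has not collapsed sends a small fraction of its particles to better points. The choice of the leader is sharp enough to detect them. This gives a finite-particle version of the quantitative Laplace principle of \cite{FKR} that needs no hitting assumption.

\begin{lemma}\label{lem:laplace}
Typically $f_k\le f_*+3K^6/\sqrt L$.
\end{lemma}
\begin{proof}
By \eqref{transfer} and Lemmas \ref{lem:avg} and \ref{lem:nocollapse}, typically for every $s$
\[
\frac1N\sum_{i\ne J_k}|z_{k,s}^i|^{-\theta}\le e^{2K}\Psi_{k,s}\le e^{2K+2\theta K^5}G_{k,s}^\theta .
\]
Then at least $N/2$ particles satisfy $G_{k,s}|z_{k,s}^i|\ge e^{-3K^5}$ for every $s$.

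Suppose that at some iteration $j$ there are $n\ge\sqrt N$ particles with $|z_{j,s}^i|\ge r_s$ for every $s$, where $r_s$ is $\cG_j$-measurable. Fix signs $\varsigma\in\{\pm1\}^d$. Each of these particles, independently, satisfies $\varsigma_sA_{j,s}^iz_{j,s}^i\ge2r_s$ for every $s$ with probability at least a constant $2c_0$. By Chernoff's bound, outside an event of probability $2^de^{-c\sqrt N}$, every $\varsigma$ is realized by at least $c_0n$ particles. Choose $\varsigma$ opposite to the signs of $\Delta_{j+1}$. By \eqref{zrec}, at least $c_0n$ particles then have $|z_{j+1,s}^i|\ge2r_s$ for every $s$.

We repeat this $m=5K^5$ times, which is possible because $K^5=o(L)$, and set $j=k+m$. Typically $\|\hat x_j-\hat x_k\|\le L$ and $\sum_sG_{j,s}b_{j,s}\le L$. Since $2^me^{-3K^5}\ge1+M_HL$, at least $c_0^mN/2$ particles satisfy $G_{j,s}|z_{j,s}^i|\ge1$ for every $s$. By Markov's inequality, at least half of them also satisfy $G_{j,s}|z_{j,s}^i|\le4Lc_0^{-m}$ for every $s$. For each such particle, the vector with entries
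\[
u_s=G_{j,s}(x_{j+1,s}^i-\hat x_{j,s})=A_{j,s}^iG_{j,s}z_{j,s}^i
\]
has conditional density at least $e^{-CK^5}$ on any fixed bounded set. We distinguish two cases.

If $\|\nabla f(\hat x_j)\|_\infty\le1$, then $\hat x_j$ lies in a fixed bounded set. With probability at least $e^{-CK^5}$ the particle lands within distance $1/L$ of $x^*$, where $f\le f_*+1/L$.

Otherwise, let $t=1/(8dM_H)$. With probability at least $e^{-CK^5}$, every $u_s$ has modulus in $[t,2t]$ and satisfies $u_s\partial_sf(\hat x_j)\le0$. Then $f(x_{j+1}^i)\le f_j-t/2+2dM_Ht^2=f_j-t/4$.

So typically at least $e^{-CK^5}N$ particles satisfy
\[
f(x_{j+1}^i)\le a:=\max\{f_*+1/L,\ f_j-t/4\}.
\]
By Lemma \ref{lem:select}, typically $f_{j+1}\le a+K^6/\sqrt L$. By Lemma \ref{lem:avg}, typically $f_j\le f_{j+1}+K/\sqrt L$. Hence $f_j\le a+2K^6/\sqrt L$. Since $K^6/\sqrt L\to0$, this forces $a=f_*+1/L$. The claim follows by shifting the index by $m=o(L)$.
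\end{proof}

We can now prove the main result. As in \cite{BM}, the error is measured by
\[
V(X)=\frac1N\sum_{i=1}^N\|x^i-x^*\|^2,\qquad V_k=V(X_k).
\]

\begin{theorem}\label{thm:main}
Let A2--A5 hold, with any $\sigma>0$. For all $\epsilon\in(0,1/2)$ and $\delta>0$ there is $N_0$ such that the following hold for every $N\ge N_0$ and every $X_0\in\cX$.
\begin{enumerate}[i)]
\item The chain $(X_k)$ has a unique invariant probability $\pi$ on $\cX$. The law of $X_k$ converges to $\pi$ in total variation. Time averages of bounded measurable functions converge almost surely to their means under $\pi$.
\item For every $n\ge n_0$, with $n_0$ given in \eqref{n0},
\[
\frac1n\sum_{k<n}\Prob\big(V_k>(\log N)^{-1/2+\epsilon}\big)\le\delta .
\]
Moreover $\lim_{k\to\infty}\Prob\big(V_k>(\log N)^{-1/2+\epsilon}\big)\le\delta$.
\item There is $c_*>0$, independent of $N$, such that $\pi\big(V\ge c_*(\log N)^{-1/2}\big)\ge c_*$.
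\item Suppose that $f(x^*+u)=f(x^*-u)$ for all $u$, and let $\bar x_k$ be the mean of the particles. Then the component-wise median of $\bar x_0,\dots,\bar x_n$ converges to $x^*$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with the first inequality in $ii)$. By Lemmas \ref{lem:avg} and \ref{lem:laplace} and by \eqref{growth}, typically
\[
V_k\le3L^2,\qquad \|\hat x_j-x^*\|^2\le CK^6/\sqrt L\quad(k\le j<k+K).
\]
Let $E_j\in\cG_j$ be the event that these bounds hold up to index $j$. We have
\[
x_{j+1}^i-x^*=A_j^i\odot(x_j^i-x^*)+(\one-A_j^i)\odot(\hat x_j-x^*),
\]
and therefore $\E[V_{j+1};E_j]\le\frac{1+\rho}2\E[V_j;E_j]+CK^6/\sqrt L$. After $K$ steps, $\E[V_{k+K};E_{k+K-1}]\le CK^6/\sqrt L$. So typically $V_{k+K}\le K^7/\sqrt L\le L^{-1/2+\epsilon}$, which is the claim. The second inequality in $ii)$ follows from the first and from $i)$.

$i)$ Let $P$ be the transition kernel. We use the following standard result \cite[Chapters 6, 9, 13, 17, 18]{MT}. Suppose that the chain is Lebesgue-irreducible and aperiodic. Suppose that $P^2\ge T$ for a kernel $T$ with $T(X,\cX)>0$ for all $X$ and with $T(\cdot,B)$ lower semicontinuous for every Borel set $B$. Suppose that a compact set $\mathcal C\subset\cX$ is reached almost surely from every point, and that $P^k(X,\mathcal C)$ does not tend to zero for some $X\in\mathcal C$. Then the chain is positive Harris recurrent, and the conclusions in $i)$ hold.

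Take $T(X,B)=\Prob_X(J_0=1,J_1=2,X_2\in B)$. Given $J_0=1$, the first particle stays fixed and the others have a positive Gaussian density. Given $J_1=2$, the same holds with the second particle fixed. These densities and the selection probabilities are positive and continuous on $\cX$. Hence $T(X,B)>0$ whenever $B$ has positive Lebesgue measure, and $T(\cdot,B)$ is lower semicontinuous by Fatou's lemma. It follows that $P^k(X,B)>0$ for all such $B$ and all $k\ge2$. This gives irreducibility and aperiodicity.

By Lemma \ref{lem:nocollapse} and the first part of the proof, typically $V_k\le1$ and $h_{k,s}\le2K^5$ for all $s$. These bounds imply $\Psi_{k,s}\le C_N$, so they confine $X_k$ to a compact set $\mathcal C\subset\cX$. For large $N$ we thus have $\frac1n\sum_{k<n}P^k(X,\mathcal C)\ge1/2$ for every $X$ and all large $n$. In particular, $\mathcal C$ is reached with probability at least $1/2$ from every point. By L\'evy's zero--one law it is reached almost surely.

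$iii)$ Start the chain from $\pi$, fix a coordinate, and let $Z=\log\Psi_m-\log\Psi_0$. By \eqref{psi}, $\E[(Z^+)^2]\le Cm^2$. The two logarithms have the same law. Truncating them at $\pm R$ and letting $R\to\infty$ gives $\E Z=0$.

Let $J_k'=\argmin_i\omega_k^i$. These indices are i.i.d.\ and uniform, and $J_k'$ is independent of the difference between the two smallest values $\sigma\omega_k^i$. If $J_k\ne J_k'$, that difference is at most $f(x_k^{J_k'})-f_*$. By Lemma \ref{lem:select} $ii)$,
\[
\Prob(J_k\ne J_k'\mid\cF_k)\le C\sqrt L\,V_k+1/N .
\]
Consider the process whose leaders are the $J_k'$. By Lemma \ref{lem:leaders} it satisfies
\[
\E[\Psi_m';\ J_0',\dots,J_{m-1}'\text{ distinct}\mid X_0]\le Ce^{-\theta\lambda m}\Psi_0 .
\]
Suppose that $\pi(V\ge c_*/\sqrt L)<c_*$. Then $Z\le-\theta\lambda m/2$ outside an event of probability at most $r=C(e^{-\theta\lambda m/2}+mc_*+m^2/N)$. Hence
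\[
\E Z\le-(1-r)\theta\lambda m/2+Cm\sqrt r .
\]
This is negative if we choose first $m$ large, then $c_*$ small, and then $N$ large. This contradicts $\E Z=0$.

$iv)$ The kernel commutes with the reflection of all the particles through $x^*$. By uniqueness, $\pi$ is invariant under this reflection. Also, $\pi$ charges every set of positive Lebesgue measure. So for every $s$ and $r>0$, the events $\{\bar x_s\le x_s^*-r\}$ and $\{\bar x_s\ge x_s^*+r\}$ both have $\pi$-probability less than $1/2$. The law of large numbers in $i)$ concludes the proof.
\end{proof}

\begin{remark}
The theorem is false for $\sigma=0$ if $f$ has a strict local minimizer $\bar x\neq x^*$. Put one particle at $\bar x$ and the others close to it. This particle remains the leader until another one leaves a fixed ball around $\bar x$. Until then $\sum_i\|z_k^i\|^2$ is a supermartingale, so with probability close to one no particle ever leaves. With exact values and finite $\alpha$, every point is a trap as soon as $\rho+\xi^2/N<1$, by Theorem \ref{thm:threshold}. The lower end of the parameter window is also needed: if $\rho+\xi^2<1$, every point is a trap for every $\sigma>0$ and every $N$.
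\end{remark}

\begin{remark}
Fix $N$, $X_0$ and the random inputs. As $\alpha\to\infty$, the first $n_0$ iterates with parameter $\alpha$ converge almost surely to those with $\alpha=\infty$, because ties have probability zero. Hence, for all sufficiently large finite $\alpha$, there is $k<n_0$ with $\Prob(V_k>2(\log N)^{-1/2+\epsilon})\le2\delta$. This is a finite-horizon guarantee of the kind sought in \cite{BM}, with no hitting assumption and no bound on $\sigma$.
\end{remark}

\section{Comparison with Numerical Results}\label{sec:num}
We report no new experiments. The subsampling tests in \cite[Section 4.2]{BM} use $\alpha=10^3$ and two choices of the parameters.

For $\gamma=0.1$ and $\xi=0.0056$, the factor $\kappa$ lies between $0.8100$ and $0.8101$ for every value of $Y$. The mean number of iterations to consensus reported there is $136.7$ for every sample size.

For $\gamma=0.01$ and $\xi=0.1$ we have $\kappa=0.9901+0.01\,Y$, which reaches the critical value as $Y$ approaches $1$. The reported mean is about $1745$ iterations with the full sample. It lies between $5000$ and $6300$ when at most a tenth of the sample is used.

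Theorem \ref{thm:threshold} suggests an explanation for this contrast. It does not prove the reported counts, since the second choice lies at the threshold.

\section{Conclusions}\label{sec:concl}
Noise in the objective function lowers the diffusion threshold for consensus from $\xi^2\approx2\gamma$ to $\xi^2\approx2\gamma/(1+Y)$. For $\alpha=\infty$, additive Gaussian noise and parameters between these two values, a large fixed swarm neither collapses nor escapes. It forgets its initial configuration and settles around the global minimizer.

The long-time result has limits. We have not proved it for finite $\alpha$ or for noise whose variance depends on $x$. The number $N_0$ produced by the proof is very large. By Theorem \ref{thm:main} $iii)$, a small stationary error requires exponentially many particles, so high accuracy has to come from averaging over time. Part $iv)$ achieves this for symmetric functions, without a rate.

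\appendix
\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
In this proof constants depend only on $Y_0$. We may assume that $\|v\|=1$. Write $A=(1-\gamma)(\one+\tau g)$, where $g$ is a standard normal vector and $\tau=\xi/(1-\gamma)\le2\xi\le1$. Then
\[
v'=(1-\gamma)(v+\tau\zeta),\qquad \zeta=g\odot v-(g^\top v)w .
\]
Given $w$, the vector $\zeta$ is centered Gaussian, and each moment of $\|\zeta\|$ is bounded by an absolute constant. Moreover $\|v+\tau\zeta\|\ge|1+\tau v^\top\zeta|$. By \eqref{neg}, the increment $Z=\Phi(v')-\Phi(v)$ satisfies $\E e^{|Z|/2}\le C$. This proves $i)$.

To prove $ii)$, let $R(v)=\sum_i|v_i|^p/\|v\|^p$, $Q=\sum_iv_i^4$ and $\chi_w=\sum_iw_iv_i^2$. We abbreviate $R=R(v)$, so that $Q\le R\le1$. Let $\ell=\sum_i|v_i|^{p-1}\sgn(v_i)\zeta_i$. On the event $\tau\|\zeta\|\le1/2$ we have the following expansions, each with remainder $O(\tau^p\|\zeta\|^p)$:
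\begin{align*}
\log\|v+\tau\zeta\|&\simeq\tau v^\top\zeta+\tfrac{\tau^2}2\big(\|\zeta\|^2-2(v^\top\zeta)^2\big),\\
\textstyle\sum_i|v_i+\tau\zeta_i|^p&\simeq R+p\tau\ell+\tfrac{p(p-1)}2\tau^2\textstyle\sum_i|v_i|^{p-2}\zeta_i^2,\\
\|v+\tau\zeta\|^{-p}&\simeq1-p\tau v^\top\zeta-\tfrac p2\tau^2\|\zeta\|^2+\tfrac{p(p+2)}2\tau^2(v^\top\zeta)^2 .
\end{align*}
The complementary event has probability $O(\tau^6)$. By the Cauchy--Schwarz inequality, it contributes $O(\tau^3)$ to the expectations of $\log\|v+\tau\zeta\|$, of $R(v+\tau\zeta)$ and of their Taylor polynomials.

Given $w$, we have $\E\zeta_i^2=v_i^2-2w_iv_i^2+w_i^2$. By Jensen's inequality, $\sum_iw_i|v_i|^t\le\chi_w^{t/2}$ for $0<t\le2$. So, given $w$ and up to errors $O(\chi_w^{(p-2)/2})$,
\begin{align*}
\E\|\zeta\|^2&\simeq1+\|w\|^2,& \E(v^\top\zeta)^2&\simeq Q,\\
\textstyle\E\sum_i|v_i|^{p-2}\zeta_i^2&\simeq R,& \E[\ell\,v^\top\zeta]&\simeq\textstyle\sum_i|v_i|^{p+2}.
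\end{align*}
Chebyshev's sum inequality with weights $v_i^2$ gives $\sum_i|v_i|^{p+2}\ge RQ$. We now average over $w$ and set $\varepsilon=C\xi^2(\xi^2+\chi)^{Y_0/4}$. Using $p(p+2)/2\le p^2$, we obtain
\begin{align*}
\E\log\|v+\tau\zeta\|&\ge\tfrac{\tau^2}2(1+Y)-\tau^2Q-\varepsilon,\\
\E R(v+\tau\zeta)-R&\le\tau^2R\Big(\tfrac p2(p-2-Y)+\big(\tfrac{p(p+2)}2-p^2\big)Q\Big)+\varepsilon\le-\tfrac{Y_0}2\tau^2R+\varepsilon .
\end{align*}
Since $R\ge Q$,
\[
\E Z\ge\log(1-\gamma)+\tfrac{\tau^2}2(1+Y)-C\varepsilon\ge\tfrac12\log(\rho+Y\xi^2)-C\varepsilon=:2\lambda .
\]
If $\Gamma(Y_0)$ is large enough, the hypothesis gives $\lambda>0$. For $\theta\le1/4$ we have $\E e^{-\theta Z}\le1-2\theta\lambda+C\theta^2$. This is at most $e^{-\theta\lambda}$ for small $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Let $F$ and $\varphi$ be the standard normal distribution function and density. Recall that $\log F$ is concave, and that $t\le\varphi(t)/F(-t)\le t+1$ for $t\ge0$.

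$i)$ Choose $t$ with $F(-t)=L/(qN)$. For large $N$ we have $\sqrt L/2\le t\le\sqrt{2L}$. The smallest value $a_i+\sigma\omega_i$ exceeds $a-\sigma t$ with probability at most $(1-F(-t))^{qN}\le1/N$. Outside this event, $J=i$ implies $\omega_i\le-t+(a-a_i)/\sigma$. By concavity, there is $t'\in[t,t+1]$ such that $F(-t+u)\le F(-t)e^{t'u}$ for all real $u$. This gives the first bound. Summing over the indices with $a_i\ge a+u$ gives the second.

$ii)$ We have $\Prob(\min_i\omega_i<-2\sqrt L)\le1/N$. Fix $i$, condition on the other variables, and let $u$ be such that $J=i$ if and only if $\omega_i<u$. For $-2\sqrt L\le\omega\le u$ we have $\varphi(\omega)\le3\sqrt LF(\omega)\le3\sqrt LF(u)$. Hence
\[
\Prob\big(\max\{u-t/\sigma,-2\sqrt L\}\le\omega_i<u\big)\le3\sqrt L\,(t/\sigma)F(u).
\]
We take expectations and sum over $i$. Since $\E F(u)=\Prob(J=i)$, the claim follows.
\end{proof}

\end{document}
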